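# A First-Order Proof That Prediction Markets Have No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Vaughan showed that a cost function based market with worst-case loss $B$ and $\phi$-stable prices yields an algorithm for learning from expert advice with regret at most $\sqrt{2B\phi T}$. We prove this theorem, with the same algorithm and constant, using neither a second-order expansion of the cost function nor convexity. By the mean value theorem, each trade clears at a price that the market quotes while the trade is being filled. A learner who knew these prices would have regret bounded by the market maker's scaled loss, and the real learner stays close to them in total variation. We also give direct proofs of the companion results on regularization and market scoring rules, correcting one smoothness claim in the latter.

## 1 Introduction

Suppose you sell a bundle of securities to an automated market maker. The price moves as your order is filled, so you are not paid exactly the opening quote. At some moment during the sale, however, the quote equals the average price you receive. Call that quote the *clearing price*.

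This observation is enough to prove the main theorem of Chen and Vaughan [8, Theorem 2], which turns any market with bounded loss and slowly moving prices into a no-regret learner. In their reduction, the losses of the experts are sold to the market as bundles, and the learner plays the opening quotes. We compare this learner with one who plays the clearing prices. Up to scale, the second learner's regret *is* the market maker's loss. It remains only to note that nearby distributions have nearby expected losses.

Earlier analyses follow two routes. The first approximates the cost function linearly and proves a quadratic bound on the error. Chen and Vaughan do so with a double integral. The potential-based analyses of Cesa-Bianchi and Lugosi [6] and of Abernethy, Lee, Sinha, and Tewari [3] use Taylor's theorem or strong smoothness. Kwon and Mertikopoulos [15], building on Sorin [17], integrate a Lipschitz bound to compare discrete and continuous time. The second route, due to Kalai and Vempala [14], compares the learner with one who sees a full round ahead. It needs no expansion, but it relies on the weights being optimizers, which for a market means that the cost function is convex. The theorem does not assume convexity, and arbitrage-free markets need not have it [9].

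Our proof borrows the comparison with a better informed learner from Kalai and Vempala, and lets the mean value theorem decide how far ahead that learner sees. Their "be the leader" inequality then becomes an identity that holds without convexity, and there is no remainder term to estimate. The existing proofs are already short, and the tools here are classical. Our contribution is this way of dispensing with both ingredients, which we have not seen in earlier work.

Sections 2 and 3 give the definitions, and Section 4 proves the main theorem. Section 5, on which that proof does not depend, treats the companion results [8, Theorems 3 and 4]. Section 6 works through an example.

## 2 Prediction Markets

There are $N$ outcomes. We write $\Delta_N$ for the probability simplex, $e_i$ for its vertices, and $\mathbf 1$ for the all-ones vector. By convention, $0\cdot(-\infty)=0$.

### 2.1 Market Scoring Rules

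A *regular scoring rule* is a map $s:\Delta_N\to[-\infty,\infty)^N$ such that $r\cdot s(r)$ is finite for every $r$. It is *strictly proper* if $x\cdot s(r)<x\cdot s(x)$ whenever $r\ne x$. In the associated market [13], moving the distribution from $r$ to $r'$ earns $s_i(r')-s_i(r)$ on outcome $i$.

### 2.2 Cost Function Based Markets

A market with cost function $C:\mathbb R^N\to\mathbb R$ charges $C(q')-C(q)$ to move the vector of outstanding shares from $q$ to $q'$. A share of security $i$ pays one unit on outcome $i$, and its price is $p_i(q)=\partial C(q)/\partial q_i$. The cost function is *valid* if $p(q)$ exists and lies in $\Delta_N$ for all $q$. The *worst-case loss* is at most $B$ if

$$q_i-\bigl(C(q)-C(0)\bigr)\le B\qquad\text{for all } q \text{ and } i. \tag{1}$$

## 3 Learning from Expert Advice

In round $t=1,\dots,T$, a learner chooses weights $w_t\in\Delta_N$ and then observes a loss vector $\ell_t\in[0,1]^N$. Let $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$. The learner's *regret* is

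$$\sum_{t=1}^T\ell_t\cdot w_t-\min_i L_{i,T}.$$

## 4 From Bounded Loss to No Regret

Given a market and a parameter $\epsilon>0$, the algorithm of [8] plays

$$w_t=p(-\epsilon L_{t-1}). \tag{2}$$

### 4.1 The Regret Bound

The speed at which prices move is measured as follows.

**Definition 1** ([8]). Let $D_{i,j}(q)$ be $\partial p_i(q)/\partial q_j$ where this derivative exists, and $0$ elsewhere. The prices are *$\phi$-stable* if they are continuous and piecewise differentiable, and $\sum_{i,j}|D_{i,j}(q)|\le\phi$ for all $q$.

We use this only through the familiar fact that a function with bounded derivative is Lipschitz.

**Lemma 1.** *If the prices are $\phi$-stable, then $\|p(q)-p(q')\|_1\le\phi\|q-q'\|_\infty$ for all $q,q'$.*

Appendix A gives the short proof.

**Theorem 1** ([8, Theorem 2]). *Let $C$ be a valid cost function with $\phi$-stable prices and worst-case loss at most $B$. For every $\epsilon>0$ and all losses $\ell_1,\dots,\ell_T\in[0,1]^N$, the weights (2) have regret at most $B/\epsilon+\epsilon\phi T/2$. In particular, for $\epsilon=\sqrt{2B/(\phi T)}$ the regret is at most $\sqrt{2B\phi T}$.*

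*Proof.* Put $q_t=-\epsilon L_t$, so that $w_t=p(q_{t-1})$. Since the prices are continuous, $C$ is continuously differentiable. By the mean value theorem, the price vector $v_t$ at some point of the segment from $q_{t-1}$ to $q_t$ satisfies

$$C(q_{t-1})-C(q_t)=\epsilon\,\ell_t\cdot v_t .$$

Summing over $t$ and using (1), we get for every expert $i$

$$\sum_{t=1}^T\ell_t\cdot v_t=\frac{C(0)-C(q_T)}{\epsilon}\le L_{i,T}+\frac B\epsilon. \tag{3}$$

The distributions $w_t$ and $v_t$ are prices at points that differ by at most $\epsilon$ in each coordinate. Both sum to one, so Lemma 1 gives

$$\ell_t\cdot(w_t-v_t)=\bigl(\ell_t-\tfrac12\mathbf 1\bigr)\cdot(w_t-v_t)\le\tfrac12\|w_t-v_t\|_1\le\frac{\epsilon\phi}{2}. \tag{4}$$

Add (4) for $t=1,\dots,T$ to (3). ∎

In the original proof, the factor $1/2$ comes from integrating twice. Here it is the factor relating total variation distance to the $\ell_1$ norm.

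### 4.2 Recovering the Weighted Majority Bound

The Logarithmic Market Scoring Rule has $C(q)=b\log\sum_i e^{q_i/b}$, and (2) is then Weighted Majority. Since $C(q)\ge\max_i q_i$ and $C(0)=b\log N$, we may take $B=b\log N$. Since $D_{i,j}=(\delta_{ij}p_i-p_ip_j)/b$, the triangle inequality gives $\phi=2/b$. Theorem 1 bounds the regret by $2\sqrt{T\log N}$.

## 5 Regularizers, Cost Functions, and Scoring Rules

The companion results concern convex cost functions given by a convex, lower semicontinuous *penalty* $\alpha$:

$$C(q)=\max_{x\in\Delta_N}\bigl(x\cdot q-\alpha(x)\bigr). \tag{5}$$

The maximum is attained because the simplex is compact.

### 5.1 Follow the Regularized Leader

Let $C$ be valid, and let $x$ attain the maximum in (5) at $q$. Then $C(q')-x\cdot q'$ is minimized at $q'=q$, so $p(q)=x$. Hence the weights (2) minimize $x\cdot L_{t-1}+\alpha(x)/\epsilon$. That is, they follow the regularized leader.

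**Corollary 1** ([8, Theorem 4]). *Suppose that (5) is valid with $\phi$-stable prices and that $A=\sup\alpha-\inf\alpha$ is finite. With $\epsilon=\sqrt{2A/(\phi T)}$, the weights (2) have regret at most $\sqrt{2A\phi T}$.*

*Proof.* We have $C(q)\ge q_i-\alpha(e_i)$ and $C(0)=-\inf\alpha$. So (1) holds with $B=A$, and Theorem 1 applies. ∎

### 5.2 Equivalence with Market Scoring Rules

Chen and Vaughan prove the equivalence using a representation theorem for risk measures, envelope theorems, the characterization of proper scoring rules, and the KKT conditions. Later treatments use conjugate duality [1, 2]. We work directly from the definitions.

The underlying ideas are known. Scores are tangents to the expected score [12, 16], with infinite slopes allowed at the boundary [18]. The score vector is the net position $q-C(q)\mathbf 1$ [7, 11, 4]. Our differentiation of (5) is the standard argument behind Danskin's theorem [10].

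For a convex $\alpha:\Delta_N\to\mathbb R$ and $r,x\in\Delta_N$, write $r_h=(1-h)r+hx$ and

$$\alpha'(r;x)=\lim_{h\downarrow0}\frac{\alpha(r_h)-\alpha(r)}{h}\in[-\infty,\infty).$$

Call $\alpha$ *admissible* if it is lower semicontinuous, strictly convex, and differentiable in the sense that $\alpha'(r;x)=\sum_i x_i\,\alpha'(r;e_i)$ for all $r,x$. This covers ordinary differentiability, where $\alpha'(r;x)=\nabla\alpha(r)\cdot(x-r)$. It also covers the negative entropy. In this notation, the correspondence of [8] is

$$\alpha(r)=r\cdot s(r), \tag{6}$$

$$s_i(r)=\alpha(r)+\alpha'(r;e_i). \tag{7}$$

**Theorem 2** (cf. [8, Theorem 3]).

1. *If $s$ is regular, strictly proper, and continuous as a map into $[-\infty,\infty)^N$, then (6) defines an admissible penalty, and (7) holds.*
2. *If $\alpha$ is admissible, then (7) defines a regular, strictly proper rule, and (6) holds.*
3. *For any such pair, (5) is a valid convex cost function that determines $\alpha$. Every $r$ with finite scores is a price vector. A trade from $q$ to $q'$ has profit $s_i(p(q'))-s_i(p(q))$ on outcome $i$ whenever $p_i(q)$ and $p_i(q')$ are positive.*

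*Proof.* *Part 1.* If $r=\lambda x+(1-\lambda)y$ with $x\neq y$ and $0<\lambda<1$, then

$$\alpha(r)=\lambda\,x\cdot s(r)+(1-\lambda)\,y\cdot s(r)<\lambda\alpha(x)+(1-\lambda)\alpha(y).$$

By properness and continuity, $\alpha$ is the supremum of the linear functions $x\mapsto x\cdot s(r)$ over all $r$ with positive entries. It is therefore lower semicontinuous. Properness at $r_h$ and at $r$ gives

$$(1-h)\alpha(r)+h\,x\cdot s(r)\ \le\ \alpha(r_h)\ \le\ (1-h)\alpha(r)+h\,x\cdot s(r_h).$$

Subtract $(1-h)\alpha(r)$, divide by $h$, and let $h\downarrow0$ to get

$$x\cdot s(r)=\alpha(r)+\alpha'(r;x). \tag{8}$$

This yields both (7) and the differentiability of $\alpha$.

*Part 2.* Now differentiability and (7) imply (8). Taking $x=r$ gives (6) and regularity. For $x\ne r$, strict convexity gives $\alpha'(r;x)<\alpha(x)-\alpha(r)$, which by (8) is strict properness.

*Part 3.* By strict convexity, the maximizer $m(q)$ in (5) is unique. If $q_n\to q$, lower semicontinuity makes every limit point of $m(q_n)$ a maximizer at $q$, so $m$ is continuous. By (5),

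$$m(q)\cdot d\le C(q+d)-C(q)\le m(q+d)\cdot d .$$

Hence $p=\nabla C=m$, and $C$ is valid. It is convex as a maximum of affine functions. If $s(r)$ is finite, the objective in (5) at $q=s(r)$ is $x\cdot s(r)-x\cdot s(x)$. This is maximized at $x=r$, so $p(s(r))=r$.

Next fix $q$, and put $r=p(q)$ and $u=q-C(q)\mathbf 1$. By (5), $\alpha(x)\ge x\cdot u$ for all $x$, with equality at $r$. Differentiating from $r$ toward $e_i$ gives $s_i(r)\ge u_i$. But $r\cdot s(r)=\alpha(r)=r\cdot u$, so

$$s_i(p(q))=q_i-C(q)\qquad\text{whenever } p_i(q)>0 .$$

The profit of a trade on outcome $i$ is the change in the right side.

Finally, every $r$ with positive entries equals $p(q)$ for some $q$, so $C$ determines $\alpha(r)=r\cdot q-C(q)$. For any other $r$, take $x$ uniform. Then $r_h$ has positive entries, and $\alpha(r_h)\to\alpha(r)$ by convexity and lower semicontinuity. ∎

Thus (6) and (7) are mutually inverse. They match the differentiable, regular, strictly proper rules one-to-one with the markets whose admissible penalty makes (7) differentiable.

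The statement in [8] omits this last qualification, but it is needed. For $N=2$, the penalty $\alpha(r)=|r_1-\frac12|^{3/2}$ is strictly convex and differentiable. Yet (7) forces

$$s_1(r)-s_2(r)=\tfrac32\operatorname{sgn}\bigl(r_1-\tfrac12\bigr)\bigl|r_1-\tfrac12\bigr|^{1/2},$$

which is not differentiable at $r_1=\frac12$. Parts 2 and 3 show that the two markets are equivalent even in such cases.

## 6 Example: The Quadratic Market

For $\alpha(x)=b\|x\|_2^2$, completing the square in (5) shows that $p(q)$ is the Euclidean projection of $q/(2b)$ onto $\Delta_N$. Projection onto a closed convex set does not increase Euclidean distances, so

$$\|p(q)-p(q')\|_1\le\frac{\sqrt N}{2b}\|q-q'\|_2\le\frac N{2b}\|q-q'\|_\infty .$$

Such a Lipschitz bound is all that the proof of Theorem 1 needs from stability. Taking $\phi=N/(2b)$ and $B=b$ gives regret at most $\sqrt{NT}$, the familiar rate for gradient descent [19]. This replaces the case analysis in [8, Appendix C], which leads to $N\sqrt T$.

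The example also shows why kinks need some care. Take $N=3$, $b=\frac12$, and $q=(a,1-a,0)$ with $0<a<1$. The left and right derivatives of $p$ in $q_1$ are $(\frac23,-\frac13,-\frac13)$ and $(\frac12,-\frac12,0)$, and the case of $q_2$ is symmetric. In $q_3$ they are $(0,0,0)$ and $(-\frac13,-\frac13,\frac23)$. So every $D_{i,j}$ is zero along this segment, although $p(q)=q$ varies along it. Neither the Hessian form of Taylor's theorem nor the chain rule in [8, Appendix A] applies directly to such a trade. The averaging step in Appendix A below covers it.

## 7 Discussion

The proof of Theorem 1 gives each hypothesis one job. Bounded loss controls a learner who knows the clearing prices, and stability controls the cost of not knowing them. A second-order analysis remains the more precise tool, since applying it to centered losses improves the constant. It also extends to variance-dependent bounds such as those of [5]. The theorem of Chen and Vaughan does not need that precision.

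## Appendix A: Proof of Lemma 1

The term "piecewise differentiable" is not defined in [8]. All we need from it is that each $p_i$ is the integral of its derivative along almost every line parallel to a coordinate axis. The original proof uses this property along every line.

Suppose first that $p$ is continuously differentiable. Let $\sigma$ be the vector of signs of $p(q)-p(q')$. The mean value theorem for $\sigma\cdot p$ gives a point $z$ with

$$\|p(q)-p(q')\|_1=\sum_{i,j}\sigma_i\,D_{i,j}(z)\,(q_j-q_j')\le\phi\|q-q'\|_\infty .$$

In general, use the standard device of replacing $p(q)$ by its average $\bar p(q)$ over the cube $q+[0,h]^N$. Since $p$ is continuous, $\bar p$ is continuously differentiable, and $\partial\bar p_i/\partial q_j$ is $1/h$ times the difference between the averages of $p_i$ over the two faces perpendicular to $e_j$. By the property above, this is the average of $D_{i,j}$ over the cube. Hence $\sum_{i,j}|\partial\bar p_i/\partial q_j|\le\phi$. Apply the first case to $\bar p$ and let $h\downarrow0$. ∎
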